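# Supervised Singular Value Decomposition in High Dimensions and Its Sharp Asymptotic Properties

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li, Yang, Shen and Nobel proved asymptotic normality of the maximum likelihood estimator in the supervised singular value decomposition (SupSVD) model when the number of variables $p$, the number of supervision variables $q$ and the rank $r$ are fixed. We let all three grow, up to a small multiple of the sample size $n$. For signal and noise levels of constant order, we find the exact order of the error in their normal approximation, uniformly over linear functionals. This gives a necessary and sufficient condition for their conclusion, which for bounded $q$ and $r$ is $p=o(n^{3/4})$. Centered at its own mean, the estimator remains normal throughout the range, with a dimension-free error of order $n^{-1/2}$. We also construct a corrected estimator that has the original limit whenever $p+q=o(n)$, and show that no estimator has it when $p$ is proportional to $n$.

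*Keywords:* Berry–Esseen bound; Bias correction; Growing rank; Maximum likelihood; SupSVD.

# 1 Introduction

Dimension reduction is needed most when there are many variables, so its inferential theory should allow their number to grow. The SupSVD model of Li et al. (2014) uses auxiliary measurements to guide the reduction. Their two applications have $(n,p)=(348,645)$ and $(210,68)$, whereas their limit theorem keeps $p$ fixed. We determine how far that theorem extends, why it eventually fails, and how to repair it.

Let $X$ be an $n\times p$ data matrix and $Y$ a nonrandom $n\times q$ matrix of rank $q\ge1$. The model is
$$X=(YB+F)V^T+E. \tag{1}$$
Here $V$ is $p\times r$ with orthonormal columns, and $1\le r<p$. The matrices $F$ and $E$ are independent, with i.i.d. rows from $\mathcal N(0,\Sigma_f)$ and $\mathcal N(0,\sigma^2I)$. The estimable parameters are $\beta=BV^T$ and $\Sigma=V\Sigma_fV^T+\sigma^2I$. Theorem 1 of Li et al. (2014) says that, in fixed dimensions, their maximum likelihood estimator (MLE) is asymptotically normal at rate $\sqrt n$ with covariance $H(H^TJH)^\dagger H^T$. The matrix $H$ is the Jacobian of the parametrization and $J$ is the Fisher information.

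Our main result is that, for signal and noise of constant order, the worst error of this approximation over unit linear functionals has exact order
$$q\sqrt{\frac rn}+\frac{\|YB\|_F^2}{n}\sqrt{\frac pn}+\frac{\sqrt r\,p^2}{n^{3/2}}. \tag{2}$$
The fitted eigenvalues and loadings have biases of order $p/n$, which would suggest a breakdown at $p\asymp\sqrt n$. These biases cancel in the estimable parameters, and the breakdown is postponed to $n^{3/4}$.

Several lines of earlier work are related. The fixed-dimensional proof follows Shapiro (1986) and Cook et al. (2010). For exponential families of growing dimension, Portnoy (1988) obtains normality when the number of parameters is $o(\sqrt n)$; our model can have order $n^2$ parameters. Bai and Li (2012), Fan et al. (2016) and Cui and Xu (2026) treat a fixed number of pervasive factors.

The closest results concern principal component analysis. Paul (2007), Passemier et al. (2017) and Bao et al. (2022) give limits for fixed rank and $p\asymp n$. Koltchinskii and Lounici (2016) prove normality of bilinear forms of spectral projectors about their means. Koltchinskii et al. (2020) debias linear forms of one eigenvector when the effective rank is $o(n)$. General methods for debiasing smooth functionals are given by Koltchinskii and Zhilova (2021), for $p\le n^a$ with $a<1$, and by Chang and Kuchibhotla (2026). These results do not cover the SupSVD MLE, which solves a nonconvex problem with no general eigenvector formula. We know of no earlier growing-dimension limit theorem for it.

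We borrow three ideas. Treating fluctuation and bias separately follows Koltchinskii and Lounici (2016). The fluctuation bound uses the second-order Poincaré method of Chatterjee (2009). The correction uses imaginary noise, a device from measurement error models due to Stefanski (1989); see also Novick and Stefanski (2002).

Section 2 reformulates the model and Section 3 describes the estimators. Section 4 states the theorems, Section 5 gives examples, and Section 6 concludes. The proofs are in the Supplement.

# 2 The SupSVD Model

Write $|\cdot|$ for the Frobenius norm and $\|\cdot\|$ for the spectral norm. For pairs of matrices, Frobenius inner products are added and the spectral norm is the larger of the two. Put $k=p-r$ and $m=n-q$. Subscripts 1 and 2 denote blocks in an orthonormal basis $(V,V_\perp)$; for instance, $M_{21}=V_\perp^TMV$.

## 2.1 An Equivalent Form of the Model

Let $Q_1=Y(Y^TY)^{-1/2}$ and $Q=I-Q_1Q_1^T$. Define
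$$\alpha=(Y^TY/n)^{1/2}\beta,\qquad a=Q_1^TX/\sqrt n,\qquad S=X^TQX/n,\qquad T=S+a^Ta.$$
The parameter is $\theta=(\alpha,\Sigma)$, and $x=(a,S)$ is sufficient. We can write
$$a=\alpha+\xi_1\Sigma^{1/2}/\sqrt n,\qquad S=\Sigma^{1/2}\xi_2^T\xi_2\Sigma^{1/2}/n, \tag{3}$$
where $\xi_1$ and $\xi_2$ are independent standard Gaussian matrices with $q$ and $m$ rows.

Fix $\kappa\ge1$. We use the following conditions.

**(A)** $\lambda_{\min}(\Sigma_f)\ge1/\kappa$, $\ \|\Sigma\|\le\kappa$ and $\|\alpha\|\le\kappa$.

**(B)** $\sigma^2\ge1/\kappa$ and $r\le\kappa k$.

Repeated eigenvalues and any rank of $B$ are allowed. Positive constants $c,c_0,C,\eta$ depend only on $\kappa$. The effective dimension ratio is
$$\gamma=(q+\operatorname{tr}\Sigma)/n.$$
Under (A) alone, $p$ may be much larger than $n$ while $\gamma$ is small. Under (A) and (B), $\gamma\asymp(p+q)/n$.

## 2.2 Connection with the Existing Limit Theorem

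Set
$$A=\alpha V,\qquad \Gamma=\Sigma_f+\sigma^2I,\qquad W=\Sigma_f\Gamma^{-1},\qquad \Omega=A^TA+\Sigma_fW.$$
In the coordinates $\theta$, the range of $H$ consists of the vectors
$$\delta=\left((\delta A,\ AD^T),\ \begin{pmatrix}\delta\Gamma&\Sigma_fD^T\\ D\Sigma_f&\delta s\,I_k\end{pmatrix}\right), \tag{4}$$
where $\delta A$, the symmetric matrix $\delta\Gamma$, the $k\times r$ matrix $D$ and the scalar $\delta s$ are arbitrary. The Fisher form on this space is
$$J(\delta)=\operatorname{tr}(\delta A\,\Gamma^{-1}\delta A^T)+\tfrac12\operatorname{tr}\{(\Gamma^{-1}\delta\Gamma)^2\}+\sigma^{-2}\operatorname{tr}(D\Omega D^T)+\frac{k(\delta s)^2}{2\sigma^4}.$$
Take $t=(L,M)$, with $L$ of size $q\times p$ and $M$ symmetric. The asymptotic variance that Li et al. assign to $\langle t,\theta\rangle$ is $\sup_\delta\{2\langle t,\delta\rangle-J(\delta)\}$, which equals
$$v(t)=\operatorname{tr}(L_1\Gamma L_1^T)+2\operatorname{tr}\{(M_{11}\Gamma)^2\}+\sigma^2\big|(L_2^TA+2M_{21}\Sigma_f)\Omega^{-1/2}\big|^2+\frac{2\sigma^4}{k}(\operatorname{tr}M_{22})^2. \tag{5}$$

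An estimator $\tilde\theta$ has the **classical limit** along a sequence of models if, for all $t_n$ with $|t_n|=1$ and every real $u$,
$$\mathbb E\exp\{iu\sqrt n\langle t_n,\tilde\theta-\theta\rangle\}-\exp\{-u^2v(t_n)/2\}\to0.$$
For fixed parameters, with $Y^TY/n$ converging to a nonsingular matrix, this is the conclusion of Li et al., by the Cramér–Wold device.

# 3 Model Estimation

Let $\mathcal M$ be the set of parameters of (1), with singular $\Sigma_f$ permitted. The MLE $\hat\theta=(\hat\alpha,\hat\Sigma)$ is any measurable global minimizer over $\mathcal M$ of
$$\ell(\alpha',\Sigma')=\log\det\Sigma'+\operatorname{tr}\big[\Sigma'^{-1}\{S+(a-\alpha')^T(a-\alpha')\}\big].$$
Denote its noise variance by $\hat s$.

Work in the basis $(V,V_\perp)$. For a $k\times r$ matrix $D$, put
$$U=\begin{pmatrix}I_r\\ D\end{pmatrix},\qquad N=(-D,\ I_k),\qquad P=U(U^TU)^{-1}U^T,$$
so that $I-P=N^T(NN^T)^{-1}N$. Define
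$$s=k^{-1}\operatorname{tr}\{(NN^T)^{-1}NTN^T\},\qquad G(D,x)=NTU-s\,NSU(U^TSU)^{-1}U^TU. \tag{6}$$
The fit associated with $D$ is
$$\big(aP,\ PSP+s(I-P)\big). \tag{7}$$

The first proposition locates every global minimizer in spectral norm, with no dependence on the rank.

**Proposition 1** *If $S\succeq0$ and $\operatorname{rank}T>r$, the minimum is attained, and every minimizer satisfies $|\hat\alpha|^2\le\operatorname{tr}T$ and $\operatorname{tr}\hat\Sigma\le\operatorname{tr}T$. If also (A) holds and $\|x-\theta\|\le c$, every minimizer has the form (7), with $G(D,x)=0$ and $\|D\|\le C\|x-\theta\|$.*

We next allow complex $a$ and complex symmetric $S$. Transposes are never conjugated.

**Proposition 2** *Assume (A). On the complex ball $\|x-\theta\|<2\eta$, the equation $G(D,x)=0$ has a unique solution $D(x)$ with $\|D\|\le c$. It is holomorphic and $C$-Lipschitz in spectral norm. Let $s(x)$ and $\Psi(x)$ be the resulting values of $s$ and (7). Then $\|\Psi\|\le C$, and $\Psi(x)$ is the unique MLE when $x$ is real, $S\succeq0$ and $\operatorname{rank}T>r$. For $\|x-\theta\|\le\eta$ and $1\le j\le3$,*
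$$|\Psi^{(j)}(x)[h_1,\dots,h_j]|\le C\|h_1\|\cdots\|h_{j-1}\|\,|h_j|. \tag{8}$$
*The same bound holds with spectral norms throughout. Both bounds also hold for $x\mapsto s(x)I_k$.*

Thus, with high probability, the map from $x$ to $(\hat\theta,\hat s)$ can be continued analytically from the observed $x$ along short complex segments. This continuation requires no knowledge of $\theta$, and it equals $(\Psi,s)$ inside the ball. It yields the following estimator.

**Algorithm 1** The Corrected Estimator

1. Let $E^*$ be an independent $n\times p$ standard Gaussian matrix. For $z\ge0$, put $X_z=X+i\sqrt z\,E^*$ and
$$x_z=\big(Q_1^TX_z/\sqrt n,\ X_z^TQX_z/m+zI\big).$$
2. Let $\omega=\{(p+q)/n\}^{1/4}$. Let $\mathcal E$ be the event that $Q_1^TE^*/\sqrt n$, $X^TQE^*/m$ and $E^{*T}QE^*/m-I$ all have spectral norm at most $\omega$.
3. Writing $\mathbb E^*$ for expectation over $E^*$, set
$$\tilde\theta(z)=\operatorname{Re}\mathbb E^*[\Psi(x_z)\mid\mathcal E],\qquad \lambda(z)=\operatorname{Re}\mathbb E^*[s(x_z)\mid\mathcal E].$$
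4. Find the unique $\tilde z\in[\hat s/2,2\hat s]$ with $\lambda(\tilde z)=\tilde z$, and return $\tilde\theta=\tilde\theta(\tilde z)$. If any step is undefined, return $\hat\theta$.

# 4 Asymptotic Analysis

For two real laws, let $d_2$ be the supremum of the difference of expectations over $C^2$ functions $\varphi$ with $|\varphi'|,|\varphi''|\le1$. Let $d_{TV}$ be total variation distance. We begin with the fluctuations of the MLE.

**Theorem 1** *Assume (A) and $\gamma\le c_0$. For $|t|=1$, let $Z_t=\sqrt n\langle t,\hat\theta-\mathbb E\hat\theta\rangle$ and $v_n=\operatorname{Var}Z_t$. Then*
$$d_2\big(Z_t,\mathcal N(0,v_n)\big)\le\frac C{\sqrt n},\qquad d_{TV}\big(Z_t,\mathcal N(0,v_n)\big)\le\frac C{v_n\sqrt n},\qquad |v_n-v(t)|\le C\gamma.$$

This allows $p$, $q$ and $r$ all to be proportional to $n$. Our main theorem concerns the error of the original approximation,
$$\Delta_n=\sup_{|t|=1}d_2\Big(\sqrt n\langle t,\hat\theta-\theta\rangle,\ \mathcal N(0,v(t))\Big).$$

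**Theorem 2** *Assume (A) and $\gamma\le c_0$, and put*
$$b_n=q\sqrt{r/n}+\sigma^2|\alpha|^2\sqrt{k/n}+\gamma^2\sqrt{rn}.$$
*Then $\Delta_n\le Cb_n$. If (B) also holds, then $b_n$ has the order (2), and*
$$c\,b_n\le\sqrt n\,|\mathbb E\hat\theta-\theta|\le\Delta_n\le Cb_n.$$

The lower bound holds at every parameter satisfying the conditions.

**Corollary 1** *Along any sequence with $n\to\infty$ that satisfies (A), (B) and $\gamma\le c_0$, the MLE has the classical limit if and only if*
$$rq^2=o(n),\qquad p|\alpha|^4=o(n),\qquad rp^4=o(n^3).$$

The correction replaces these three restrictions by one.

**Theorem 3** *(i) Assume (A), (B) and $p+q=o(n)$. The estimator of Algorithm 1 has the classical limit. If $\hat v$ is (5) evaluated at the MLE, then $\sup_{|t|=1}|\hat v(t)-v(t)|\to0$ in probability.*

*(ii) Let $q=r=1$, $\kappa\ge3$ and $\liminf p/n>0$. No estimator has the classical limit along every sequence satisfying (A) and (B).*

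By (i), Wald intervals centered at $\langle t,\tilde\theta\rangle$, with standard error $\sqrt{\hat v(t)/n}$, are asymptotically exact for unit $t$ with $v(t)$ bounded away from zero.

# 5 Examples

**Example 1:** Assume (A) and (B), with $q$ and $r$ bounded. Then $\Delta_n\asymp n^{-1/2}+p^2n^{-3/2}$. The fixed-dimensional accuracy persists up to $p\asymp\sqrt n$, and validity ends at $p\asymp n^{3/4}$.

**Example 2:** Assume (A) and (B), with $q\asymp r\asymp|\alpha|^2\asymp n^a$ and $p\asymp n^b$, where $0\le a\le b<1$. The MLE has the classical limit exactly when $b<\min\{(3-a)/4,\ 1-2a\}$. The binding condition changes at $a=1/7$. The corrected estimator has the classical limit for all these exponents.

**Example 3:** Let $q$ and $r$ be bounded and $\sigma^2=1$. Suppose the eigenvalues of $\Sigma_f$ have order $\lambda\ge1$ and $\|\alpha\|^2=O(\lambda)$. After dividing $X$ by $\sqrt\lambda$, condition (A) holds. In these units the classical limit holds if $p/\lambda=o(n^{3/4})$. For $\lambda\asymp p$, the error is $O(n^{-1/2})$ however large $p$ is.

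# 6 Discussion

Within the range studied, the fixed-dimensional theorem fails exactly when the bias reaches the sampling error. Removing the bias extends it to $p+q=o(n)$, and the range $p=o(n)$ cannot be enlarged. Like the original theorem, ours assume Gaussian errors, known rank and nonsingular $\Sigma_f$. We have not optimized $c_0$, so the behavior near the signal detection threshold remains open. We have also not analyzed the numerical cost of Algorithm 1.

# Supplement: Proofs and Technical Details

## A Proof of Proposition 1

For $s>0$, define
$$\phi_s(z)=\log(z\vee s)+\frac z{z\vee s},\qquad \psi_s(z)=\int_0^z(1-s/y)_+\,dy.$$
Then $\psi_s$ is convex, and $\phi_s(z)=\log s+\{z-\psi_s(z)\}/s\ge\log z+1$.

For $\Xi\succeq0$, the minimum of $\log\det K+\operatorname{tr}K^{-1}\Xi$ over $K\succeq sI$ is $\operatorname{tr}\phi_s(\Xi)$. Indeed, the problem is strictly convex in $K^{-1}$, and raising the eigenvalues of $\Xi$ below $s$ to $s$ satisfies its optimality conditions.

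For an orthonormal loading frame $O$, the best mean is $aOO^T$. The profile of $\ell$ is therefore
$$\begin{aligned}\ell(O,s)&=k\log s+s^{-1}\operatorname{tr}T(I-OO^T)+\operatorname{tr}\phi_s(O^TSO)\\&=p\log s+s^{-1}\{\operatorname{tr}T-|aO|^2-\operatorname{tr}\psi_s(O^TSO)\}.\end{aligned} \tag{9}$$
The expression in braces is at least the sum of the $k$ smallest eigenvalues of $T$, which is positive. Hence a minimizer $(\hat V,\hat s)$ exists.

Put $P=\hat V\hat V^T$, and rotate $\hat V$ so that $\Xi=\hat V^TS\hat V=\operatorname{diag}(\mu_1\ge\dots\ge\mu_r)$. Differentiation in $s$ gives
$$k\hat s+\sum_j(\hat s-\mu_j)_+=\operatorname{tr}T(I-P). \tag{10}$$
Thus $\operatorname{tr}\hat\Sigma+|\hat\alpha|^2=\operatorname{tr}T$, proving the first assertion. From now on, $\varepsilon=\|x-\theta\|$ is small.

**Step 1: the noise variance.** By (10), $\hat s$ is an average of Rayleigh quotients of $S$ and $T$. So $\sigma^2-\varepsilon\le\hat s\le C$.

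Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $S$, let $\bar\lambda$ be the mean of the last $k$, and let $P'$ project onto the first $r$ eigenvectors. The Davis–Kahan inequality gives $\|P'-VV^T\|\le C\varepsilon$. Since $a(I-P')$ has rank at most $k$,
$$\zeta:=|a(I-P')|^2/k\le C\varepsilon^2.$$
Put $s'=\bar\lambda+\zeta$, so that $0<s'\le\sigma^2+C\varepsilon<\lambda_r$. Since $\hat\Sigma\succeq\hat sI$, comparison with the fit at $(P',s')$ gives
$$\operatorname{tr}\phi_{\hat s}(S)\le\ell(\hat\theta)\le\sum_{j\le r}(\log\lambda_j+1)+k(\log s'+1).$$
If $\hat s>s'\vee\lambda_{r+1}$, it follows that $\log\hat s+\bar\lambda/\hat s\le\log s'+1$. With $z=s'/\hat s<1$, this yields
$$(1-z)^2/2\le z-1-\log z\le\zeta/\hat s,$$
and so $(\hat s-s')^2\le C\varepsilon^2$. In either case $|\hat s-\sigma^2|\le C\varepsilon$.

**Step 2: an exchange of directions.** Let $\hat v_r$ be the last column of $\hat V$. Replace it by a unit vector $v\in\operatorname{span}V$ orthogonal to the other $r-1$ columns. Convexity gives $\operatorname{tr}\psi_{\hat s}(K)\ge\sum_j\psi_{\hat s}(K_{jj})$ for $K\succeq0$. Optimality in (9) therefore implies
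$$\psi_{\hat s}(v^TSv)\le|a\hat v_r|^2+\psi_{\hat s}(\mu_r).$$
The left side is at least $c$, since $v^TSv\ge\hat s+1/(2\kappa)$ and $\psi_s(z)\ge(z-s)_+^2/(2z)$. For the right side, use
$$|V^T\hat v_r|^2\le\kappa(\mu_r-\sigma^2+\varepsilon),\qquad |a\hat v_r|\le\kappa|V^T\hat v_r|+\varepsilon,\qquad \psi_{\hat s}(\mu_r)\le\mu_r-\sigma^2+\varepsilon.$$
Hence $\mu_r\ge\sigma^2+c$. In particular $\hat W=I-\hat s\Xi^{-1}\succeq cI$, and the sum in (10) vanishes.

**Step 3: the loading space.** Stationarity of (9) in the frame gives
$$a^Ta\hat V+S\hat V\hat W=\hat V(\hat V^Ta^Ta\hat V+\Xi\hat W). \tag{11}$$
Multiply by $V_\perp^T$. Since $\|aV_\perp\|\le\varepsilon$ and $\|V_\perp^TS-\sigma^2V_\perp^T\|\le\varepsilon$,
$$\big\|V_\perp^T\hat V\{\hat V^Ta^Ta\hat V+(\Xi-\sigma^2I)\hat W\}\big\|\le C\varepsilon.$$
The matrix in braces is at least $cI$. Thus $\hat V$ spans the range of some $U$ with $\|D\|\le C\varepsilon$. Equation (10) identifies $\hat s$ with $s$ in (6). Multiplying (11) by $N$ and changing from $\hat V$ to $U$ gives $G(D,x)=0$. ∎

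## B Proof of Proposition 2

For $\|D\|,\|x-\theta\|\le c$, all factors and inverses in (6) and (7) are bounded in spectral norm. The scalar $s$ enters only through the matrix $sI_k$, and $K\mapsto k^{-1}(\operatorname{tr}K)I_k$ is a contraction in both norms. By the product rule, $G$, $sI_k$ and (7) have derivatives in $(D,x)$ bounded by $C$, both between spectral norms and between Frobenius norms.

We have $G(0,\theta)=0$ and $\partial_DG(0,\theta)[D]=-D\Omega$, where $\Omega\succeq\kappa^{-3}I$. The $D$-derivative of
$$D\mapsto D+G(D,x)\Omega^{-1}$$
thus vanishes at $(0,\theta)$. By the Schwarz lemma, it has norm at most $1/2$, in both senses, on a spectral ball of radius $c$. Also $\|G(0,x)\|\le C\|x-\theta\|$. For small $\eta$, the map is therefore a contraction of $\{\|D\|\le c\}$ into itself.

Its fixed point is a uniform limit of holomorphic iterates. Differentiating the fixed-point equation bounds $D'(x)$ in both norms. This proves (8) for $j=1$. Cauchy's estimates for $x\mapsto\Psi'(x)[h_j]$ on the spectral ball give $j=2,3$. The argument is the same in spectral norm and for $sI_k$. Proposition 1 identifies $\Psi$ with the MLE. ∎

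We record two consequences. First, uniqueness gives
$$x=\big((a_1,0),\operatorname{diag}(S_{11},zI_k)\big)\quad\Longrightarrow\quad D(x)=0,\quad s(x)=z,\quad \Psi(x)=x. \tag{12}$$
Second, let $\Pi=\Psi'(\theta)$. Differentiating (6) and (7) shows that $\Pi(h^a,h^S)$ is (4) with
$$\delta A=h^a_1,\quad \delta\Gamma=h^S_{11},\quad \delta s=\operatorname{tr}h^S_{22}/k,\quad D=\{(h^a_2)^TA+h^S_{21}W\}\Omega^{-1}.$$
At $h=x-\theta$ these four components are uncorrelated. Using (3) and $W\Gamma W=\Sigma_fW$, we obtain
$$\operatorname{Var}\{\sqrt n\langle t,\Pi(x-\theta)\rangle\}=v(t)+O(q/n),\qquad |t|=1. \tag{13}$$

## C Proof of Theorem 1

We use the Gaussian Poincaré inequality $\operatorname{Var}f\le\mathbb E|\nabla f|^2$ and two standard bounds. If $\xi$ is standard Gaussian with $j$ rows, $K\succeq0$ and $z\ge1$, each of the following holds with probability at least $1-e^{-z}$:
$$\begin{aligned}\|\xi K^{1/2}\|&\le\sqrt{\operatorname{tr}K}+\|K\|^{1/2}(\sqrt j+\sqrt{2z}),\\ \|K^{1/2}\xi^T\xi K^{1/2}/j-K\|&\le C\|K\|(\sqrt\nu+\nu),\qquad \nu=(\operatorname{tr}K/\|K\|+z)/j.\end{aligned} \tag{14}$$
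The second is from Koltchinskii and Lounici (2017).

Take $c_0$ small, so that in particular $q+r\le n/2$. Then $\operatorname{rank}T>r$ almost surely. By (14), $\mathbb E\|x-\theta\|^j\le C_j\gamma^{j/2}$, and the open set
$$\mathcal O=\{\xi=(\xi_1,\xi_2):\|x(\xi)-\theta\|<\eta\}$$
has probability at least $1-Ce^{-cn}$. By Proposition 1, each moment of $|\hat\theta|$ is at most polynomial in $n$.

**Step 1: extension.** Let $f=\sqrt n\langle t,\hat\theta-\theta\rangle$. On $\mathcal O$ we have $\|\xi_2\Sigma^{1/2}\|\le C\sqrt n$. So, in Frobenius norms, $x(\xi)$ is $C/\sqrt n$-Lipschitz there and its derivative is $C/n$-Lipschitz. The spectral ball is convex, so (8) shows that, on $\mathcal O$, $f$ is $C$-Lipschitz and $\nabla f$ is $C/\sqrt n$-Lipschitz.

By Kirszbraun's theorem, $f|_{\mathcal O}$ has a $C$-Lipschitz extension $\bar f$, and $\nabla f|_{\mathcal O}$ has a $C/\sqrt n$-Lipschitz extension $g$. Projecting onto a ball makes $|g|\le C$. The means and variances of $f$ and $\bar f$ differ by $O(e^{-cn})$.

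**Step 2: normality.** For an independent copy $\xi'$, put
$$\mathcal K=\int_0^1\big\langle\nabla\bar f(\xi),\ \mathbb E'\nabla\bar f(u\xi+\sqrt{1-u^2}\,\xi')\big\rangle\,du.$$
The Gaussian covariance identity gives $\operatorname{Cov}(\bar f,\varphi(\bar f))=\mathbb E\,\mathcal K\varphi'(\bar f)$. In particular $\mathbb E\mathcal K=\operatorname{Var}\bar f$. Gaussian interpolation and Stein's equation bound the distances from $\bar f-\mathbb E\bar f$ to $\mathcal N(0,v_n)$ by $C\mathbb E|\mathcal K-v_n|$ in $d_2$ and by $C\mathbb E|\mathcal K-v_n|/v_n$ in total variation (Chatterjee, 2009; Nourdin and Peccati, 2012, Chapters 5–6).

Replacing both gradients by $g$ changes $\mathcal K$ by $O(e^{-cn})$ in $L^1$. It produces a $C/\sqrt n$-Lipschitz function of $\xi$. Poincaré's inequality gives $\mathbb E|\mathcal K-v_n|\le C/\sqrt n$. Since $f=\bar f$ on $\mathcal O$ and $v_n\le C$, the first two claims follow.

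**Step 3: the variance.** Let $f_1=\sqrt n\langle t,\Pi(x-\theta)\rangle$ and $f_2=\bar f-f_1$. On $\mathcal O$ we have $|\nabla f_2|\le C\|x-\theta\|$, and everywhere $|\nabla f_2|\le C(1+\|S\|^{1/2})$. Hence $\operatorname{Var}f_2\le C\gamma$.

Write $(L',M')=\Pi^*t$, where $\Pi^*$ is the adjoint, and set
$$\chi=(L'\Sigma^{1/2},\ \xi_2\Sigma^{1/2}M'\Sigma^{1/2}/\sqrt n).$$
Then $f_1-\mathbb Ef_1=\langle\xi,\chi\rangle-\operatorname{div}\chi$. Integration by parts gives $\operatorname{Cov}(f_1,f_2)=\mathbb E\langle\chi,\nabla f_2\rangle$. On $\mathcal O$, (8) gives
$$\begin{aligned}\langle\chi,\nabla f_2\rangle&=\big\langle t,\{\Psi'(x)-\Pi\}(L'\Sigma,\ SM'\Sigma+\Sigma M'S)\big\rangle\\&=\big\langle t,\Psi''(\theta)[x-\theta,\ (L'\Sigma,2\Sigma M'\Sigma)]\big\rangle+O(\|x-\theta\|^2).\end{aligned}$$
Since $\|\mathbb Ex-\theta\|\le\kappa q/n$, the covariance is $O(\gamma)$. Now apply (13). ∎

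## D Proof of Theorem 2

Write $\mathbb E\hat\theta-\theta=(\delta\alpha,\delta\Sigma)$ and $u=q/n+\gamma^2$.

**Step 1: conditioning.** In this section only, $A_*$ and $\Gamma_*$ denote the population matrices, and plain letters denote the following sample versions:
$$A=a_1,\qquad \Gamma=S_{11},\qquad \Lambda=\Gamma-s_0I,\qquad W=\Lambda\Gamma^{-1},\qquad \Omega=A^TA+\Lambda W.$$
Here $\tau=\sigma^2/n$ and $s_0=\tau(m-r)$. Put
$$g=a_2^T,\qquad y=S_{21},\qquad w=S_{22}-y\Gamma^{-1}y^T-s_0I,\qquad \varepsilon=\|g\|+\|y\|+\|w\|.$$

Let $\mathbb E_1$ denote expectation given $XV$. Conditionally, $g,y,w$ are independent. The rows of $g$ and $y$ are i.i.d. $\mathcal N(0,\tau I)$ and $\mathcal N(0,\tau\Gamma)$. The matrix $w/\tau$ is a centered standard Wishart matrix with $m-r$ degrees of freedom.

For a $k\times k$ matrix, write $\bar K=\operatorname{tr}K/k$ and $K^\circ=K-\bar KI$. The Wishart moments are
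$$\mathbb E\bar w^2=2\tau s_0/k,\qquad \mathbb E|w^\circ|^2=\tau s_0(k-1)(k+2). \tag{15}$$

We work where $\|A-A_*\|+\|\Gamma-\Gamma_*\|\le c$. There $\Gamma,\Lambda,W,\Omega$ and their inverses are bounded, and (14) gives $\mathbb E_1\varepsilon^j\le C_j\gamma^{j/2}$. Expansions are made on the further event $\varepsilon\le c$, and matrix remainders are measured in spectral norm.

The excluded events have exponentially small probability, also conditionally in the second case. All quantities whose truncation we remove have moments polynomial in $n$. We omit the resulting $O(e^{-cn})$ errors, which the stated errors absorb.

**Step 2: expansion of $D$.** Comparison with (12) gives $\|D\|\le C\varepsilon$. Thus
$$s=s_0+\bar w+O(\varepsilon^2),\qquad (U^TSU)^{-1}U^TU=\Gamma^{-1}+O(\varepsilon^2),$$
$$NSU=y+wD-D\Lambda+O(\varepsilon^3),\qquad NTU=NSU+gA-DA^TA+O(\varepsilon^3).$$
Equation $G=0$ becomes
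$$D\Omega=gA+yW+wDW-\bar w(y-D\Lambda)\Gamma^{-1}+O(\varepsilon^3).$$
Hence $D=D_1+D_2+O(\varepsilon^3)$, where
$$D_1=(gA+yW)\Omega^{-1},\qquad D_2=\{wD_1W-\bar w(y-D_1\Lambda)\Gamma^{-1}\}\Omega^{-1}.$$
A row of $D_1$ has conditional covariance $\tau\Omega^{-1}$. The corresponding rows of $g$ and $y$ have cross-covariances $\tau A\Omega^{-1}$ and $\tau\Lambda\Omega^{-1}$ with it. Therefore
$$g_0:=g-D_1A^T\ \text{ and }\ y-D_1\Lambda\ \text{ are conditionally independent of }(D_1,w). \tag{16}$$

**Step 3: residual identities.** Define
$$\rho=a-\hat\alpha=a(I-P),\qquad R=T-\hat\Sigma-\hat\alpha^T\hat\alpha=T-PTP-s(I-P).$$
Then $\rho U=0$ and $\operatorname{tr}R=0$. Substituting $S=T-a^Ta$ in the factor $NSU$ of $G=0$ gives
$$RU=(I-P)TU=-\rho^TZ,\qquad Z=s\,aU\{(U^TU)^{-1}U^TSU-sI\}^{-1}.$$
Eliminating the off-diagonal block of $R$ gives the exact identities
$$\rho_1=-\rho_2D,\qquad R_{11}=D^TR_{22}D-\rho_1^TZ-Z^T\rho_1. \tag{17}$$

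Since $\mathbb Ea=\alpha$ and $\mathbb ET=\Sigma+\alpha^T\alpha$,
$$\delta\alpha=-\mathbb E\rho,\qquad \delta\Sigma=-\mathbb ER-\alpha^T\delta\alpha-\delta\alpha^T\alpha-\mathcal C, \tag{18}$$
where $\mathcal C=\mathbb E(\hat\alpha-\alpha)^T(\hat\alpha-\alpha)$. The law of the data is invariant under orthogonal transformations of $\operatorname{span}V_\perp$, and the unique MLE is equivariant. So $\mathbb E\rho_2$, $\mathbb ER_{21}$ and $\mathcal C_{21}$ vanish, while $\mathbb ER_{22}$ and $\mathcal C_{22}$ are multiples of $I_k$.

We have $\rho_2=g^T-AD^T+O(\varepsilon^3)$. Also $P(T-sI)P=U\Theta U^T$, with $\Theta=A^TA+\Lambda+O(\varepsilon)$. Consequently,
$$\begin{aligned}\rho_1&=-g_0^TD_1+(AD_2^TD_1-g_0^TD_2)+O(\varepsilon^4),\\ Z&=Z_0+\bar wZ_1+O(\varepsilon^2),\\ R_{22}&=w^\circ+O(\varepsilon^2),\\ R_{22}^\circ&=w^\circ+\{y\Gamma^{-1}y^T+gg^T-D_1(A^TA+\Lambda)D_1^T\}^\circ+O(\varepsilon^3).\end{aligned} \tag{19}$$
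Here $Z_0=s_0A\Lambda^{-1}$, and $Z_1$ is a bounded function of $XV$.

**Step 4: the upper bound on the bias.** By (17) and (19), the quadratic terms of $\rho_1$ and $R_{11}$ are linear in $g_0^TD_1$, and their cubic terms are linear in $w$. All have conditional mean zero, by (16) and the independence of $w$. The remainders have rank at most $C(r\wedge k)$, since every term factors through both $\mathbb R^r$ and $\mathbb R^k$. Thus
$$\|\mathbb E_1\rho_1\|+\|\mathbb E_1R_{11}\|\le C\gamma^2,\qquad |\mathbb E\operatorname{tr}R_{11}|\le C(r\wedge k)\gamma^2. \tag{20}$$
Using $\operatorname{tr}R_{22}=-\operatorname{tr}R_{11}$, we obtain
$$|\delta\alpha|+|\mathbb ER|\le C\sqrt r\,\gamma^2. \tag{21}$$

Next, $\hat\alpha_1-A_*=(A-A_*)-\rho_1$, so
$$0\preceq\mathcal C_{11}\preceq2(q/n)\Gamma_*+C\gamma^2I\preceq CuI.$$
Also $\hat\alpha_2=\hat\alpha_1D^T$. It differs from $A_*D_1^T$ by a matrix of rank at most $2(r\wedge k)$ and norm $O(\varepsilon^2+\varepsilon\|A-A_*\|)$. Moreover,
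$$\mathbb E_1|A_*D_1^T|^2=k\tau\operatorname{tr}(A_*\Omega^{-1}A_*^T)\asymp k\tau|\alpha|^2.$$
Since $|\mathcal C_{22}|=\mathbb E|\hat\alpha_2|^2/\sqrt k$, it follows that
$$c\sqrt k\,\tau|\alpha|^2-C\sqrt r\,\gamma^2\le|\mathcal C_{22}|\le C\sqrt k\,\tau|\alpha|^2+C\sqrt r\,\gamma^2. \tag{22}$$
By (18), these estimates give $\sqrt n|\mathbb E\hat\theta-\theta|\le Cb_n$.

**Step 5: the quartic term is positive.** We have
$$\begin{aligned}\operatorname{tr}D^TR_{22}^\circ D={}&\operatorname{tr}D_1^Tw^\circ D_1+2\operatorname{tr}D_1^Tw^\circ D_2\\&+\big\langle(D_1D_1^T)^\circ,\ y\Gamma^{-1}y^T+gg^T-D_1(A^TA+\Lambda)D_1^T\big\rangle+O(r\varepsilon^5).\end{aligned}$$
Put $\vartheta=s_0\tau^2(k-1)(k+2)\operatorname{tr}(W\Omega^{-2})$. The first term has conditional mean zero. Invariance gives $\mathbb Ew^\circ w=k^{-1}\mathbb E|w^\circ|^2I$. By (15) and (16), the second term therefore has conditional mean $2\vartheta$.

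For the third, let $(K,K')$ have $k$ i.i.d. centered jointly Gaussian rows, with row cross-covariance $\Upsilon$. Wick's formula gives
$$\mathbb E\langle(KK^T)^\circ,K'K'^T\rangle=(k-1)(k+2)|\Upsilon|^2.$$
Indeed, the off-diagonal entries contribute $k(k-1)|\Upsilon|^2$, and the diagonal entries contribute $2(k-1)|\Upsilon|^2$. The third term thus has conditional mean
$$\tau^2(k-1)(k+2)\operatorname{tr}\{\Omega^{-2}(\Lambda\Gamma^{-1}\Lambda-\Lambda)\}=-\vartheta.$$
Altogether,
$$\mathbb E\operatorname{tr}D^TR_{22}^\circ D=\mathbb E\vartheta+O(ru\sqrt\gamma). \tag{23}$$

**Step 6: the lower bound on the bias.** By (16) and (19),
$$\mathbb E|\rho_1|^2\le C(qrk\tau^2+r\gamma^3)\le Cr\gamma u. \tag{24}$$
This has three consequences.

First, $\operatorname{tr}\mathcal C_{11}\ge\frac12\mathbb E|A-A_*|^2-\mathbb E|\rho_1|^2\ge crq/n-Cr\gamma u$.

Second, (17) gives $|\operatorname{tr}R_{11}|\le C(r\varepsilon^3+\sqrt r|\rho_1|)$, whose $L^2$ norm is at most $Cr\sqrt{\gamma u}$. Now
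$$\operatorname{tr}D^T(R_{22}-R_{22}^\circ)D=-(|D|^2/k)\operatorname{tr}R_{11},\qquad |D|^2/k\le C\varepsilon^2.$$
Since $\gamma\le\sqrt u$, equation (23) remains true with $R_{22}$ in place of $R_{22}^\circ$.

Third, let $Z_*=\sigma^2A_*\Sigma_f^{-1}$. We have $\mathbb E\|Z_0-Z_*\|\le C\sqrt\gamma$, and (15) gives $\mathbb E\|Z-Z_0\|^2\le Cu$. Apply (20) to the term with $Z_0-Z_*$. Apply Cauchy–Schwarz and (24) to the term with $Z-Z_0$. This gives
$$\mathbb E\langle Z,\rho_1\rangle=-\langle Z_*,\delta\alpha_1\rangle+O(ru\sqrt\gamma).$$

Taking traces in (17) and (18) now yields
$$\mathbb E\vartheta+\operatorname{tr}\mathcal C_{11}=-\operatorname{tr}\delta\Sigma_{11}-2\langle A_*+Z_*,\delta\alpha_1\rangle+O(ru\sqrt\gamma).$$
Under (B), $s_0\ge c$, $\tau\ge c/n$ and $\gamma\le C(q+k)/n$. As $q\ge1$, the left side is at least
$$cr\{(k-1)(k+2)/n^2+q/n\}-Cr\gamma u\ge cru-Cr\gamma u.$$
The right side is at most $C\sqrt r\,|\mathbb E\hat\theta-\theta|+Cru\sqrt\gamma$. For small $c_0$, we conclude that $|\mathbb E\hat\theta-\theta|\ge c\sqrt r\,u$.

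Finally, $\delta\Sigma_{22}=-\mathbb ER_{22}-\mathcal C_{22}$. By (21) and (22),
$$\sqrt k\,\tau|\alpha|^2\le C|\delta\Sigma_{22}|+C\sqrt r\,\gamma^2\le C|\mathbb E\hat\theta-\theta|.$$
Hence $\sqrt n|\mathbb E\hat\theta-\theta|\ge cb_n$.

**Step 7: conclusion.** The test function $\varphi(z)=z$ and Theorem 1 give
$$\sqrt n|\mathbb E\hat\theta-\theta|\le\Delta_n\le\sqrt n|\mathbb E\hat\theta-\theta|+C(n^{-1/2}+\gamma).$$
The last term is at most $Cb_n$, because $b_n\ge n^{-1/2}+\sqrt n\gamma^2\ge2\gamma$. Under (B), $k\asymp p$ and $\gamma\asymp(p+q)/n$. Together with $|\alpha|^2=|YB|^2/n$, this gives (2). ∎

## E Proof of Corollary 1

The three conditions are equivalent to $b_n\to0$, so they are sufficient.

If they fail, Theorem 2 gives a subsequence on which $\mu_n=\sqrt n|\mathbb E\hat\theta-\theta|$ is bounded away from zero. Take $t_n$ in the direction of the bias. Along a further subsequence, $v(t_n)$ converges and, by Theorem 1, $Z_{t_n}$ has a centered normal limit. The classical limit would give $Z_{t_n}+\mu_n$ a centered normal limit too. This forces $\mu_n\to0$, a contradiction. ∎

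## F Proof of Theorem 3

### Part (i)

Call a quantity negligible if it is $O(n^{-j})$ for every $j$. Let $\mathcal D=\{\|x-\theta\|\le\omega\}$. Since $n\omega^2\ge\sqrt n$, (14) shows that $\mathbb P(\mathcal D^c)$ is negligible. So is $\mathbb P^*(\mathcal E^c)$, uniformly on $\mathcal D$.

**Step 1: the fixed point.** On $\mathcal D\cap\mathcal E$, for $z\in[\hat s/2,2\hat s]$,
$$\|x_z-\theta\|+\|\partial_zx_z\|\le C\omega.$$
Also $\mathbb E^*x_z=x_0=(a,nS/m)$ for every $z$. So $\mathbb E^*[\partial_zx_z\mid\mathcal E]$ is negligible. Subtracting the derivatives at $\theta$ and using the spectral version of (8) gives, on $\mathcal D$,
$$\|\tilde\theta'(z)\|+|\lambda'(z)|\le C\omega^2.$$
Both $\hat s$ and $\lambda(z)$ are within $C\omega$ of $\sigma^2$. Thus $\lambda$ is a contraction of the interval into itself. Its fixed point satisfies $|\tilde z-\sigma^2|\le2|\lambda(\sigma^2)-\sigma^2|$, whence
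$$|\tilde\theta-\tilde\theta(\sigma^2)|\le C\sqrt p\,\omega^2\,|\lambda(\sigma^2)-\sigma^2|. \tag{25}$$

**Step 2: cancellation of the bias.** For complex $\zeta$, let $x[\zeta]$ be the statistic $x_{\sigma^2}$ with $X_{\sigma^2}$ replaced by
$$(YB+F)V^T+\zeta(E+i\sigma E^*).$$
Given $F$, the law of $E+i\sigma E^*$ is invariant under multiplication by complex numbers of modulus one. The event
$$\mathcal B=\Big\{\sup_{|\zeta|\le1}\|x[\zeta]-\theta\|<\eta\Big\}$$
is invariant under the same operation. Its complement has negligible probability. Indeed, $x[\zeta]-\theta$ is a quadratic polynomial, so its supremum is at most three times its largest norm at the cube roots of unity. Each of those values has the law of $x_{\sigma^2}-\theta$.

Averaging over the unit circle and using the mean value property gives
$$\mathbb E\{\Psi(x[1])1_{\mathcal B}\}=\mathbb E\{\Psi(x[0])1_{\mathcal B}\},$$
and likewise for $s$. By (12), $\Psi(x[0])=x[0]$ and $s(x[0])=\sigma^2$. Moreover, $\mathbb Ex[0]=\mathbb Ex[1]=\theta$. Consequently the remainders
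$$\varrho=\Psi(x_{\sigma^2})-\theta-\Pi(x_{\sigma^2}-\theta),\qquad \varrho_0=s(x_{\sigma^2})-\sigma^2-s'(\theta)[x_{\sigma^2}-\theta]$$
have negligible expectations over $\mathcal D\cap\mathcal E$.

**Step 3: fluctuations.** On $\mathcal D\cap\mathcal E$, the map $(\xi,E^*)\mapsto x_{\sigma^2}$ is $C/\sqrt n$-Lipschitz and takes values within $C\omega$ of $\theta$. By (8), both $\sqrt n\langle t,\operatorname{Re}\varrho\rangle$ and $\sqrt{nk}\operatorname{Re}\varrho_0$ are $C\omega$-Lipschitz there, for $|t|=1$.

Lipschitz extension, Poincaré's inequality and Step 2 bound their second moments on this event by $C\omega^2$. Averaging over $E^*$ preserves these bounds up to a constant. Hence
$$\sqrt n\langle t,\tilde\theta(\sigma^2)-\theta\rangle=\sqrt n\langle t,\Pi(x_0-\theta)\rangle+O_P(\omega),$$
$$\lambda(\sigma^2)-\sigma^2=\frac n{mk}\operatorname{tr}S_{22}-\sigma^2+O_P\big(\omega/\sqrt{nk}\big)=O_P\big((nk)^{-1/2}\big).$$
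Since $p\le Ck$, (25) is $o_P(n^{-1/2})$.

By (3), the linear term is a Gaussian variable plus an independent normalized sum of $m$ i.i.d. centered quadratic forms. These forms have bounded fourth moments, because $|\Pi^*t|\le C$. The total variance is $v(t)+o(1)$, as in (13). Lyapunov's theorem proves the classical limit.

Finally, on $\mathcal D$ the fitted frames $U(U^TU)^{-1/2}$ and $N^T(NN^T)^{-1/2}$ are within $C\omega$ of $V$ and $V_\perp$ in spectral norm. In (5), each block of $t$ therefore changes by $O(\omega)$ in Frobenius norm, and each parameter matrix changes by $O(\omega)$ in spectral norm. Thus $|\hat v(t)-v(t)|\le C\omega$. ∎

### Part (ii)

We combine the argument behind the convolution theorem (van der Vaart, 1998, Chapter 8) with Assouad's hypercube construction.

Let $l=\min(p-1,\lfloor n/4\rfloor)$, which has order $n$. Let $v$ have entries $\pm l^{-1/2}$ in its first $l$ coordinates and zeros elsewhere. For fixed real $u$, consider
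$$\alpha=(v+ue_p/\sqrt n)^T,\qquad \Sigma=I+\alpha^T\alpha,$$
where $e_p$ is the last coordinate vector. These parameters satisfy (A) and (B) for large $n$. For the functional $\alpha e_p$, the variance (5) tends to $2/3$.

The likelihood ratio against $u=0$ depends only on $(Xv,Xe_p)$. Expansion in this bivariate Gaussian model gives the log likelihood ratio
$$u\Lambda_n-\tfrac34u^2+o_P(1),\qquad \Lambda_n=\sqrt n\big(ae_p+\tfrac12v^TSe_p\big)\Rightarrow\mathcal N(0,3/2).$$

Suppose $\tilde\theta$ has the classical limit along all these sequences. Under $u=0$, take any subsequential limit $(Z,\Lambda)$ of $(\sqrt n\,\tilde\alpha e_p,\Lambda_n)$. Le Cam's third lemma gives $\mathbb EZe^{u\Lambda-3u^2/4}=u$ for all $u$. Differentiating at zero gives $\mathbb EZ\Lambda=1$. Since $\mathbb EZ^2=2/3$, we have $\mathbb E(Z-2\Lambda/3)^2=0$. Therefore, under $u=0$,
$$\sqrt n\,v^TSe_p-\sqrt n(3\tilde\alpha-2a)e_p\to0\quad\text{in probability}. \tag{26}$$
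This holds along every sequence of sign vectors, and hence uniformly over them.

Now draw $v$ uniformly, and draw $v'$ independently from its posterior given the first $p-1$ columns of $X$. The last column is independent standard Gaussian noise, so $(v',X)$ and $(v,X)$ have the same law. Subtracting the two versions of (26) gives $\sqrt n(v-v')^TSe_p\to0$ in probability.

Given $v$, $v'$ and the first $p-1$ columns, this variable is centered normal with variance $(v-v')^TS(v-v')$. That variance must tend to zero in probability. Since $l\le n/4$ and $\Sigma\succeq I$, the least eigenvalue of the leading $l\times l$ block of $S$ stays bounded away from zero with probability tending to one. Hence $\mathbb E|v-v'|^2\to0$.

On the other hand, changing one sign of $v$ changes the law of $X$ by Kullback–Leibler divergence $O(n/l)=O(1)$. Two laws at divergence $K$ cannot be tested with average error below $e^{-K}/4$. Each sign of $v'$ is a randomized test of the corresponding sign of $v$. Thus
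$$\mathbb E|v-v'|^2=\frac4l\sum_{j\le l}\mathbb P(v_j\ne v_j')$$
is bounded away from zero, a contradiction. ∎
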